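# Fully Dynamic Consistent Clustering for All $k$ at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $k$-median, $k$-means and facility location in a general metric space whose points are inserted and deleted. The known algorithms that keep a constant factor approximation with few changes fix the number of centers, or the opening cost, in advance. We show that this is unnecessary.

We give a deterministic algorithm that maintains a single list of the current points. For every $k$, the first $k$ points of the list are an $O(1)$-approximation for $k$-median. An update causes $O(1)$ amortized edits to the entire list. Thus all values of $k$ together cost only constant recourse per update, whereas the best published bound for one fixed $k$ is $O(\log^2\Delta)$, where $\Delta$ is the aspect ratio. The same result holds for $k$-means, and for uniform facility location with all opening costs simultaneously. The amortized update time is near-linear in the number of points.

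## 1 Introduction

A clustering of changing data should stay close to optimal, be quick to update, and change little from one step to the next. The amount of change is called the *recourse*. Cohen-Addad, Hjuler, Parotsidis, Saulpic and Schwiegelshohn [4] met all three requirements for facility location with a fixed opening cost. Later work did so for $k$-median with a fixed $k$, with polylogarithmic recourse [1, 6].

The right number of clusters is rarely known in advance, and it may drift along with the data. For static data, Mettu and Plaxton [14] showed that one need not choose. The points can be arranged in a list whose every prefix is a constant factor approximation for its own size. We ask how much such a list must change when the data changes.

For a finite set $X$ in a metric space and a constant $p\ge1$, write
$$C_p(X,S)=\sum_{x\in X}d(x,S)^p .$$
The $(k,p)$-clustering problem minimizes $C_p(X,S)$ over sets $S\subseteq X$ of size $k$. The cases $p=1$ and $p=2$ are $k$-median and $k$-means. Facility location with opening cost $f$ minimizes $C_1(X,S)+f|S|$.

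An *edit* of a list adds a point, removes a point, or moves one point to another position. One edit changes each prefix by at most two elements. The converse fails: every prefix may change by a single swap while the list needs many edits. Bounding edits is therefore more demanding than bounding the recourse for each $k$ separately.

### 1.1 Our Contribution

Our main result is Theorem 3.1.

- We maintain a list whose every prefix is an $O(1)$-approximation for $(k,p)$-clustering, with **$O(1)$ amortized edits per update**. The constant does not depend on the number of points or on the aspect ratio. The algorithm is deterministic, so the updates may be chosen adaptively.
- The same structure gives an $O(1)$-approximation for facility location for every $f>0$ at once, again with $O(1)$ amortized changes in total.
- The amortized update time is near-linear. By the lower bounds for facility location in [4, Proposition 2.4], the recourse is optimal up to a constant and the time up to logarithmic factors.
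- If one update may insert a point of arbitrary weight, then $\Omega(\log\Delta)$ edits per update are necessary (Proposition 3.3). So the main theorem depends on each update having unit size.

**Techniques.** The static outline comes from Mettu and Plaxton [14]. A center is found by descending through ever smaller heavy balls, and its error is charged to the ball at which the descent leaves the optimal centers. Dupré la Tour and Saulpic [5] showed that this approach tolerates approximate balls, and a similar descent gives the robust centers of [7, 1]. We rank a ball by its weight and its distance to a heavier ball, as in the density-peaks heuristic [16].

The new difficulty is that one point lies in relevant balls at $\log\Delta$ scales, and we cannot pay once per scale. We organize the balls by weight instead. Balls of weight $4^j$ have disjoint zones whatever their radii, and they change at amortized rate $O(4^{-j})$. This is a local form of the periodic rebuilding in [4]. A change of weight $4^j$ then causes only $O(j+1)$ amortized edits, and the sum over $j$ converges. The second step tracks logarithms of distances, an idea also used for dynamic Steiner trees [9].

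**Scope.** Our bounds are amortized, the constants are large, and we report no experiments. For a single small $k$, the algorithms of [1, 6] have better update time. We bound changes to the centers, not to the assignment of points.

### 1.2 Related Work

**Consistent Clustering.** Lattanzi and Vassilvitskii [11] introduced consistent $k$-clustering under insertions, and Fichtenberger et al. [7] obtained near-optimal total recourse in that setting. With deletions, Bhattacharya et al. [2] gave an $O(1/\varepsilon)$-approximation with $\widetilde O(k^\varepsilon)$ amortized recourse. Bhattacharya, Costa and Farokhnejad [1] achieved a constant approximation with $O(\log^2\Delta)$ amortized recourse and $\widetilde O(k)$ update time. Fan [6] obtained worst-case bounds, with recourse $O(\log^3\Delta)$. For facility location with non-uniform costs, logarithmic recourse is known [3]. All of these algorithms fix $k$ or the opening costs.

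**Lists and Hierarchies.** Lists with good prefixes are closely tied to approximation algorithms for hierarchical clustering [15, 13]. For $k$-center, Łącki et al. [10] maintain ranks of the points and open the $k$ of highest rank, with constant worst-case recourse. That objective does not depend on how many points a region contains. For Euclidean $k$-median, Goranci et al. [8] maintain a list on a dynamic tree embedding, with an approximation factor that is logarithmic in the number of points. Li et al. [12] study the stability of Euclidean hierarchical $k$-median under the deletion of a random point, also with a non-constant approximation. We know of no earlier dynamic list for metric $k$-median with a constant approximation and a nontrivial bound on edits.

### 1.3 Preliminaries

The points come from a metric space in which distinct points are at distance in $[1,\Delta]$. As in [4], any distance can be read in constant time, including distances to deleted points. The set $X$ of *live* points is initially empty, and each update inserts or deletes one point. We write $n$ for the number of updates and $n^*$ for the largest size of $X$. Guarantees are stated for $X\neq\emptyset$. The notation $\widetilde O$ hides powers of $\log n^*$ and $\log\Delta$. Approximation factors may depend on $p$.

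The ball $B(y,s)$ is the set of live points within distance $s$ of $y$, where $y$ need not be live. We fix the constants
$$A=\beta=1000,\qquad L=22A\beta^2,\qquad \Lambda=36L .$$
A *scale* is an integer power of $\beta$, possibly with a negative exponent.

**Roadmap.** Section 2 maintains a label for each point. Section 3 shows that sorting by these labels solves all the clustering problems at once, and gives the lower bound for weighted updates.

## 2 Dynamic Labeling

This section establishes the following structural result.

**Theorem 2.1.** *A deterministic algorithm maintains a label $(w(x),\rho(x))$ for each $x\in X$, where $w(x)\ge1$ and $\rho(x)$ is a scale or $\infty$. Over $n$ updates it makes $O(n)$ label changes, and it takes $\widetilde O(n^*)$ amortized time per update. After every update there are, for each $x\in X$ and each scale $R\le\rho(x)$, a location $y_R(x)$ and a number $w_R(x)$ with the following properties.*

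- **(a) Support.** *We have $d(x,y_R(x))\le11R$ and $|B(y_R(x),R)|\ge w_R(x)$. If $\rho(x)<\infty$, then $w_{\rho(x)}(x)=w(x)$. Exactly one point has $\rho(x)=\infty$, and its location $y_R(x)$ is the same for all large $R$.*
- **(b) Separation.** *If $x\ne x'$, then $d(x,x')>78\min\{\rho(x),\rho(x')\}$.*
- **(c) Greediness.** *Let $\beta R\le\rho(x)$ and $z\in B(y_{\beta R}(x),5\beta R)$. Then $w_R(x)\ge|B(z,R/L)|/12$. If $\rho(z)\le R$, then also $w_R(x)\ge w(z)$.*
- **(d) Coverage.** *For each $p\ge1$ there are constants $L_p,c_p>0$ such that, for all $z\in X$ and $s>0$, some $x\in B(z,L_ps)$ satisfies $w(x)\rho(x)^p\ge c_p|B(z,s)|\,s^p$.*

The construction has four steps. We maintain dense balls, discard redundant ones, measure how isolated the remaining ones are, and lead each of them down to a live point.

**Maintaining dense groups.** A *group* $g$ has an anchor, a radius $r(g)$, and a class $j\ge0$. Its weight is $w(g)=4^j$. These data never change. Distances involving $g$ are measured from its anchor, and its *ball* is $B(g,r(g))$.

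The groups of class $0$ are the live points, with radius $0$. We call them *singletons*. The radius of a group of class $j\ge1$ is a scale. Such a group also has a counter and a number $\zeta(g)\in[Ar(g),2Ar(g)]$. Its *zone* consists of all locations within distance $\zeta(g)$ of its anchor.

After each update we run the following procedure for each class $j\ge1$. It involves only groups of that class, and $W=4^j$.

> **Procedure Repair$(j)$**
>
> 1. If the updated point lies in the zone of a group, increment that group's counter. Destroy the group if the counter reaches $W$.
> 2. While there are $y\in X$ and a scale $R$ such that $|B(y,R/\beta)|\ge3W$ and no group of radius at most $R$ lies within $20AR$ of $y$, take such a $y$ with its smallest such $R$, and do the following.
>    - (i) Set $(c,r)\leftarrow(y,R)$. While some $c'\in B(c,2Ar)$ has $|B(c',r/\beta)|\ge2W$, set $(c,r)\leftarrow(c',r/\beta)$.
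>    - (ii) For every group $g$ with $d(c,g)\le\zeta(g)+2Ar$, decrease $\zeta(g)$ by $6AR$. Destroy $g$ if now $\zeta(g)<Ar(g)$.
>    - (iii) Create a group with anchor $c$, radius $r$, counter $0$ and $\zeta=2Ar$.

**Lemma 2.2.** *Distinct groups $g,g'$ of class $j\ge1$ satisfy $d(g,g')>\zeta(g)+\zeta(g')$, and the ball of each contains at least $4^j$ points. At most $4n/4^j$ groups of class $j$ are created during $n$ updates. In particular, the procedure terminates.*

*Proof.* The loop in (i) ends because a ball of radius less than $1$ has at most one point. A new group has at least $2W$ points in its ball. The ball stays inside the zone, so it loses fewer than $W$ points while the group exists.

Consider one iteration of step 2. The moves in (i) decrease geometrically, so $d(c,y)\le3AR$. Let $g$ be an existing group.

If $r(g)\le R$, then $d(c,g)>17AR$. Such a group is not touched in (ii), and it is separated from the new group as required. This case also shows that two groups of equal radius $r$ are always more than $17Ar$ apart.

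Now let $r(g)\ge\beta R$. We claim that $B(y,R/\beta)$ is not contained in the zone of $g$. Suppose it is. Zones only shrink, so fewer than $W$ points of this ball were inserted after $g$ was created. Hence at least $2W$ of them were live at that time. Any one of these is within $2Ar(g)$ of $g$, and within $2R/\beta\le r(g)/\beta$ of all the others. Then the loop (i) that created $g$ would not have stopped, a contradiction.

The claim gives $d(y,g)>\zeta(g)-R/\beta$, and so $d(c,g)>\zeta(g)-4AR$. Decreasing $\zeta(g)$ by $6AR$ therefore separates $g$ from the new group.

It remains to count creations. A group touched in (ii) lies within $4Ar(g)$ of $c$, so at most one group of each radius is touched. Measure the decrease of $\zeta(g)$ in units of $Ar(g)$. One iteration causes a total decrease of at most $\sum_{i\ge1}6\beta^{-i}\le1/2$ units. A group destroyed in (ii) has lost more than one unit. So if $N$ groups have been created, at most $N/2$ have been destroyed in (ii).

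Since zones are disjoint, at most $n/W$ groups are destroyed in step 1, and at most $n/W$ exist at any time. Thus $N\le N/2+2n/W$. $\square$

**Choosing landmarks.** We go through the classes from highest to lowest. A group $g$ is a *landmark* unless it is *blocked* by a landmark $h$ of higher class with $r(h)\le r(g)$ and $d(g,h)\le Ar(g)$. Singletons are never blocked.

A landmark is *born* when a group gains this status. It *dies* when the group loses the status or is destroyed. A group that regains the status counts as a new landmark. For any two groups, present or past, put
$$D(g,h)=d(g,h)+r(g)+r(h).$$
This function satisfies the triangle inequality.

**Lemma 2.3.** *After every update, the following hold.*

1. *If $g\ne h$ are landmarks with $r(h)\le r(g)$ and $d(g,h)\le Ar(g)$, then $w(h)<w(g)$.*
2. *For all $z\in X$ and $s>0$, some landmark $g$ has $w(g)>|B(z,s)|/12$ and $d(z,g)+r(g)\le Ls$.*
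3. *Let $h$ be a present or past group. If twelve landmarks of class $j$ satisfy $D(\cdot,h)\le s$, then some landmark of higher class satisfies $D(\cdot,h)\le3Ls$.*

*Moreover, the number $F_j$ of births and deaths of landmarks of class $j$ during $n$ updates is at most $12n/4^j$.*

*Proof.* (1) The class of $h$ is not higher than that of $g$, since $h$ would then block $g$. The classes are not equal, since zones in one class are disjoint and distinct singletons are at positive distance.

(2) If $|B(z,s)|<12$, take the singleton $z$. Otherwise let $j\ge1$ be largest with $3\cdot4^j\le|B(z,s)|$, and let $R$ be the scale in $[\beta s,\beta^2s)$. Since Repair$(j)$ has ended, a group of class $j$ and radius at most $R$ lies within $20AR$ of $z$. Let $g$ be that group if it is a landmark, and a landmark blocking it otherwise. Then $d(z,g)+r(g)\le22AR\le Ls$.

(3) The twelve balls are disjoint and contain at least $12\cdot4^j$ points. Each such point $z$ has $d(z,h)+r(h)\le s$. Fix one of them and apply (2) to $B(z,2s)$. This gives a landmark $g$ with $w(g)>4^j$ and $D(g,h)\le s+2Ls$.

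For the last claim, suppose a group $g$ survives an update but changes status. Then some landmark of higher class, anchored in the zone of $g$, was born or died. Each anchor lies in at most one zone per class. By Lemma 2.2, class $j$ has at most $8n/4^j$ creations and destructions, and this bound also holds for $j=0$. Hence
$$F_j\le8n/4^j+\sum_{i>j}F_i .$$
Only finitely many classes are ever used, and downward induction gives $F_j\le12n/4^j$. $\square$

**Measuring isolation.** Order the landmarks by decreasing class, and within a class from oldest to youngest. Simultaneous births are ordered arbitrarily, once and for all. The relative order of two landmarks never changes. Define
$$\tau(g)=\min\{D(g,h): h\text{ is a landmark preceding }g\},$$
with $\tau(g)=\infty$ for the first landmark.

One update may change $\tau$ for many landmarks, so we store a lazy copy $t(g)$. We set $t(g)=\tau(g)$ when $g$ is born. We *reset* $t(g)$ to $\tau(g)$ whenever an update leaves $\tau(g)$ outside $[t(g)/\Lambda,\Lambda t(g)]$.

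**Lemma 2.4.** *There are $O(n)$ resets during $n$ updates.*

*Proof.* A *period* of $g$ runs from one assignment of $t(g)$ to the next reset. Intervals that do not end in a reset are ignored. A period is *falling* if it ends with $\tau(g)<t(g)/\Lambda$, and *rising* otherwise.

Suppose an update changes $\tau(g)$ for a surviving landmark $g$. Let $\tau^-<\tau^+$ be the two values, and call $\min\{1,\ln(\tau^+/\tau^-)\}$ the *variation*. Choose a landmark $h$ attaining $\tau^-$. It exists in only one of the two states, so it was born if $\tau(g)$ decreased and died if $\tau(g)$ increased. We charge the variation to that birth or death in two cases:

- it is a decrease in a falling period, and $\tau^-\le t(g)/4$;
- it is an increase in a rising period, and $\tau^-\le3t(g)$.

*Every period charges at least $1$.* In a rising period, all increases are charged until $\tau(g)$ first exceeds $3t(g)$, and $\ln3>1$. In a falling period with $t(g)<\infty$, all decreases are charged after the last time that $\tau(g)>t(g)/4$, and $\ln(\Lambda/4)>1$. If $t(g)=\infty$, the period ends with a charged variation equal to $1$.

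*Every birth or death receives $O(1)$ from each class.* Fix a birth or death of $h$ and a class $j$. Let $g_1,g_2,\dots$ be the landmarks of class $j$ that charge it, in increasing order of $s_i=D(g_i,h)$. We first show that any interval $[s,2s)$ contains at most twelve of the $s_i$.

For a birth, suppose two of these landmarks, $g'$ preceding $g$, have values in the interval. Since $g'$ is at least as old as $g$, it existed when $t(g)$ was assigned. So $t(g)\le D(g,g')<4s$. But the charge requires $s\le t(g)/4$, a contradiction.

For a death, suppose thirteen have values in the interval, and let $g$ be one whose period ends first. At that time the other twelve are still landmarks, and they satisfy $D(\cdot,g)<4s$. Lemma 2.3(3) gives
$$\tau(g)\le12Ls\le36L\,t(g)=\Lambda t(g).$$
So the period is not rising, a contradiction.

Now consider the state, just before or just after the update, in which $h$ is absent. All the $g_i$ are landmarks in that state. If there are more than twelve, Lemma 2.3(3) gives a landmark of class above $j$ with $D(\cdot,h)\le3Ls_{12}$. Hence $\tau^+\le s_i+3Ls_{12}$ for $g_i$, and its variation is at most $3Ls_{12}/s_i$. Summing over the intervals $[2^as_{12},2^{a+1}s_{12})$, the total charge from class $j$ is at most
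$$12+\sum_{a\ge0}12\cdot3L\cdot2^{-a}=O(1).$$

A landmark of class $i$ is charged only by classes $j\le i$. The number of resets is therefore $O\big(\sum_i(i+1)F_i\big)=O(n)$. $\square$

The *reach* $\rho(g)$ is the maximum of $r(g)$ and the largest scale not exceeding $t(g)/(A\Lambda)$. It is $\infty$ when $t(g)=\infty$, which happens only for the first landmark. By the reset rule,
$$\rho(g)\ge\frac{\tau(g)}{\beta A\Lambda^2},\qquad\text{and}\qquad \rho(g)>r(g)\ \Longrightarrow\ \tau(g)\ge A\rho(g).\tag{1}$$
We call $g$ *prominent* at a scale $R$ if $r(g)\le R\le\rho(g)$.

**Descending from landmarks to points.** Let $g$ be a landmark with $r(g)\le\beta R$. A *candidate* for the step from $g$ to scale $R$ is a landmark $h$ with
$$r(h)\le R\qquad\text{and}\qquad d(g,h)\le10\beta R+200\min\{R,\rho(h)\}.$$
The step *picks* the first candidate in the order. A candidate always exists, since the ball of $g$ contains a singleton.

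The step has length at most $10.2\,\beta R$. So a sequence of steps that starts from a landmark at scale $R$ stays within $11R$ of that landmark. The purpose of the term $200\min\{R,\rho(h)\}$ is part (3) of the next lemma: a step cannot land near a prominent landmark without landing on it.

**Lemma 2.5.** *Let $g$ be prominent at $R$.*

1. *If $h\ne g$ is a landmark with $r(h)\le R$ and $d(g,h)\le500R$, then $g$ precedes $h$ and $\rho(h)<R$.*
2. *If $r(g)<R$, then the step from $g$ to scale $R/\beta$ picks $g$.*
3. *If a step to a scale $R'\ge R$ picks a landmark $h$ with $r(h)\le R$ and $d(g,h)\le100R$, then $h=g$.*

*Proof.* (1) If $r(g)=R$, then $g$ precedes $h$ by Lemma 2.3(1). If $r(g)<R$, then $D(g,h)\le502R<\tau(g)$ by (1), so again $g$ precedes $h$. If $h$ were also prominent at $R$, the same argument would show that $h$ precedes $g$. Hence $\rho(h)<R$.

(2) The landmark $g$ is a candidate, and by part (1) it precedes all the others.

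(3) Suppose $h\ne g$, and let the step start from $u$. By part (1), $g$ precedes $h$ and $\rho(h)\le R/\beta$. Then
$$d(u,g)\le10\beta R'+200R/\beta+100R\le10\beta R'+200\min\{R',\rho(g)\}.$$
So $g$ is a candidate that precedes $h$, a contradiction. $\square$

The *descent* of $g$ is a sequence of landmarks $h_R(g)$, one for each scale $R\le\rho(g)$. We set $h_R(g)=g$ at the scales where $g$ is prominent, and continue by steps at smaller scales. By Lemma 2.5(2), whenever $\beta R\le\rho(g)$, the landmark $h_R(g)$ is the pick of the step from $h_{\beta R}(g)$.

Suppose $r(g)>0$. The *segment* of $g$ consists of the steps to scales below $r(g)$, up to and including the first one that picks a landmark prominent at that step's scale. This landmark is the *heir* of $g$. It exists because at very small scales only singletons can be picked, and they are prominent there. From that scale on, the descents of $g$ and of its heir coincide. By Lemma 2.5(1) at scale $r(g)$, the heir comes after $g$ in the order and has smaller reach.

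**Lemma 2.6.** *Every landmark is picked in at most one segment.*

*Proof.* Suppose the segments of $g\ne g'$ both pick $h$, and let $R=r(g')\le r(g)$. Then $r(h)<R$ and $d(g',h)\le11R$. Let the segment of $g$ pick $h$ at scale $R'$.

If $R'\ge R$, Lemma 2.5(3) gives $h=g'$, which contradicts $r(h)<R$.

If $R'<R$, then $u=h_R(g)$ is within $11R$ of $h$, and so within $22R$ of $g'$. If $r(g)=R$, then $u=g$, and both $g$ and $g'$ are prominent at $R$. This contradicts Lemma 2.5(1). If $r(g)>R$, then $u=g'$ by Lemma 2.5(3). In that case the segment of $g$ ends before reaching scale $R'$, again a contradiction. $\square$

The pointers from landmarks to their heirs therefore split the landmarks into disjoint paths. Each path ends in a singleton, and each live point $x$ ends exactly one path. Let $g_x$ be the first landmark on that path. **The label of $x$ is $(w(g_x),\rho(g_x))$.**

*Proof of Theorem 2.1.* Let $y_R(x)$ and $w_R(x)$ be the anchor and the weight of $h_R(g_x)$.

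*Support.* The descent of $g_x$ ends at $x$, so $d(x,y_R(x))\le11R$. The landmark $h_R(g_x)$ has radius at most $R$, and its ball holds at least $w_R(x)$ points. The first landmark in the order is nobody's heir, and it is the only landmark of infinite reach. This proves (a).

*Separation.* Let $R=\rho(x')\le\rho(x)$, and suppose $d(x,x')\le78R$. Then $u=h_R(g_x)$ is within $100R$ of $g_{x'}$, which is prominent at $R$. We get $u=g_{x'}$, by Lemma 2.5(1) if $R=\rho(x)$ and by Lemma 2.5(3) otherwise. The two descents then coincide below $R$, so $x=x'$.

*Greediness.* Lemma 2.3(2), applied to $B(z,R/L)$, gives a landmark $g$ with $d(z,g)+r(g)\le R$ and $w(g)>|B(z,R/L)|/12$. It is a candidate for the step from $h_{\beta R}(g_x)$ to scale $R$. If $\rho(z)\le R$, then $g_z$ has radius at most $R$ and lies within $11R$ of $z$, so it is a candidate too. The pick is at least as heavy as every candidate, which proves (c).

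*Coverage.* Start from the landmark given by Lemma 2.3(2) for $B(z,s)$, and let $w_0$ be its weight. Put $s_j=s(w_0/4^j)^{1/p}$. Call a landmark of class $j$ *weak* if $\tau<s_j$.

From a weak landmark of class $j$, hop repeatedly to the preceding landmark that attains $\tau$, for as long as the current landmark is weak and of class $j$. Each hop has $D$-length below $s_j$. Within twelve hops, either we stop or we have met twelve landmarks of class $j$. In the second case Lemma 2.3(3) applies. Either way, we find a landmark within $D$-distance $36Ls_j$ that is heavier or is not weak.

Repeat this through the classes. The $s_j$ decrease geometrically from $s$, so we reach a landmark $g$ with
$$d(z,g)+r(g)=O(s)\qquad\text{and}\qquad w(g)\tau(g)^p\ge w_0s^p .$$
Let $x$ be the end of the path through $g$. Then $d(x,g)\le11r(g)$. Weights and reaches do not increase along a path, so $w(x)\rho(x)^p\ge w(g)\rho(g)^p$. Together with (1) and $w_0>|B(z,s)|/12$, this proves (d).

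*Label changes.* Call a landmark *changed* in an update if it is born, dies, or is reset. By Lemmas 2.3 and 2.4, there are $O(n)$ changed landmarks over all updates.

Compare the old and new segments of an unchanged landmark. If neither picks a changed landmark, they agree step by step, because candidacy, prominence and relative order are the same in both states for unchanged landmarks. By Lemma 2.6, each changed landmark is picked in at most one old and one new segment. So $O(1)$ heir pointers are added or removed per changed landmark.

A surviving point keeps its label unless its old path contains a changed landmark or an endpoint of an added or removed pointer. The paths are disjoint, so $O(1)$ labels change per changed landmark.

*Running time.* There are $O(n^*)$ groups at any time, in $O(\log n^*)$ classes. Positive radii are $O(\Delta)$ and reaches are $\Omega(1)$. So every segment, and every run of loop (i), has $O(1+\log\Delta)$ steps. We store:

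- for each live point, an order-statistics tree of its distances to the live points;
- for each live point $y$ and each class, a heap of the values $\max\{r(g),d(y,g)/(20A)\}$ over the groups of that class;
- for each group, the number of landmarks that block it;
- for each landmark, its segment and a heap of its $D$-distances to preceding landmarks.

Adding or removing a point, group or landmark updates the trees, heaps and counts in $\widetilde O(n^*)$ time. Testing the condition in step 2 of Repair, or running one iteration, takes the same time. We update landmark status from the highest class down, so each group changes status at most once per update.

For each changed landmark, we scan all stored steps in $\widetilde O(n^*)$ time. We flag a segment if the changed landmark is one of its picks, or is now a candidate preceding one of its picks. Unflagged segments of unchanged landmarks remain valid. A flagged segment of an unchanged landmark picks a changed landmark in its old or new version. So Lemma 2.6 leaves $O(1)$ segments to recompute per changed landmark, each in $\widetilde O(n^*)$ time.

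Finally, we read off all labels by traversing the paths. There are $O(n)$ events in total, so the amortized time is $\widetilde O(n^*)$. $\square$

## 3 Dynamic $k$-Median, $k$-Means and Facility Location in Near-Linear Time

Fix $p\ge1$ and give each point the *value* $v(x)=w(x)\rho(x)^p$. The list sorts $X$ by decreasing value, with ties broken by identifier. Let $S_k^t$ be the set of its first $k$ points after update $t$, or the whole list if it is shorter.

**Theorem 3.1.** *The list is maintained deterministically in $\widetilde O(n^*)$ amortized time per update, with the following guarantees.*

- *At every time $t$ and for every $k$, the set $S_k^t$ is an $O(1)$-approximation for $(k,p)$-clustering.*
- *For $p=1$, at every time and for every $f>0$, the prefix $\{x:v(x)\ge f\}$ is an $O(1)$-approximation for facility location with opening cost $f$.*
- *The first $n$ updates cause $O(n)$ edits. In particular,*
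$$\sum_{t=1}^{n}\ \max_k\,\big|S_k^{t}\,\triangle\,S_k^{t-1}\big|=O(n).$$
*The same bound holds for the facility location solutions, with the maximum taken over $f$.*

The proof matches the points of a prefix to optimal centers. Since we may not open a single extra center, the matching must be one-to-one, and every unmatched point must pay for an unmatched optimal center.

**Lemma 3.2.** *Let $0<\lambda<\infty$, and let $\{x:v(x)>\lambda\}\subseteq S\subseteq\{x:v(x)\ge\lambda\}$. For every nonempty $\Gamma\subseteq X$ there is an integer $0\le m\le\min\{|S|,|\Gamma|\}$ such that*
$$\lambda(|S|-m)\le C_p(X,\Gamma)\qquad\text{and}\qquad C_p(X,S)=O\big(C_p(X,\Gamma)+\lambda(|\Gamma|-m)\big).$$

*Proof.* The set $S$ is nonempty, since it contains the point of infinite value. Call a scale $R\le\rho(x)$ *close* for $x$ if $d(y_R(x),\Gamma)\le4R$. We distinguish three kinds of points $x\in S$.

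- If $x\in\Gamma$, put $R_x=0$ and $\gamma(x)=x$.
- If $x\notin\Gamma$ and some scale is close, then by (a) there is a smallest close scale $R_x$. Let $\gamma(x)\in\Gamma$ be nearest to $y_{R_x}(x)$, and put $Q_x=R_x/\beta$.
- If $x\notin\Gamma$ and no scale is close, call $x$ *stray*. By (a), $\rho(x)$ is finite. Put $Q_x=\rho(x)$.

Every non-stray point satisfies $R_x\le\rho(x)$ and $d(x,\gamma(x))\le15R_x$. The *payment* of $x$ is $\pi(x)=w_{Q_x}(x)\,Q_x^p$ if $x\notin\Gamma$, and $0$ otherwise.

*The payments are covered by the cost of $\Gamma$.* The scale $Q_x$ is not close for $x$. So $B(y_{Q_x}(x),Q_x)$ contains at least $w_{Q_x}(x)$ points, each at distance more than $3Q_x$ from $\Gamma$. By (a) and (b), the balls of two points with the same $Q_x$ are disjoint. Therefore
$$\sum_{x\in S}\pi(x)\le\sum_{z\in X}\ \sum_{\text{scales }Q<d(z,\Gamma)/3}Q^p\le C_p(X,\Gamma).\tag{2}$$

*Unmatched points pay at least $\lambda$.* Match each center $\gamma$ in the image of $\gamma(\cdot)$ to a preimage with the smallest $R_x$. Let $m$ be the number of matched pairs.

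A stray point has $\pi(x)=v(x)\ge\lambda$ by (a). Let $x$ be unmatched and not stray, and let $x'$ be the partner of $\gamma(x)$. Then $R_{x'}\le R_x$. Also $R_x>0$, since only the point $\gamma(x)$ itself can have the value $0$.

We have $d(x,x')\le30R_x$ and $\rho(x)\ge R_x$. So (b) forces $\rho(x')<R_x$, that is, $\rho(x')\le Q_x$. It follows that $R_{x'}\le Q_x$ and
$$d(x',y_{R_x}(x))\le15Q_x+4R_x\le5R_x .$$
By (c), $w_{Q_x}(x)\ge w(x')$. Hence $\pi(x)\ge v(x')\ge\lambda$. With (2), this proves the first inequality of the lemma.

*The connection cost.* Let $\varepsilon=\min\{1/(15\beta L),\,1/(2L_p)\}$. For $\gamma\in\Gamma$, put $\delta_\gamma=d(\gamma,S)$ and $n_\gamma=|B(\gamma,\varepsilon\delta_\gamma)|$. A point $z$ whose nearest center in $\Gamma$ is $\gamma$ satisfies $d(z,S)\le d(z,\gamma)+\delta_\gamma$. This is $O(d(z,\gamma))$ unless $z\in B(\gamma,\varepsilon\delta_\gamma)$. Thus
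$$C_p(X,S)=O\Big(C_p(X,\Gamma)+\sum_{\gamma\in\Gamma}n_\gamma\delta_\gamma^p\Big).$$
Consider a center with $\delta_\gamma>0$.

If $\gamma$ is matched to $x$, then $\delta_\gamma\le15R_x=15\beta Q_x$, and so $\varepsilon\delta_\gamma\le Q_x/L$. Property (c) with $z=\gamma$ gives $n_\gamma\le12\,w_{Q_x}(x)$. Hence $n_\gamma\delta_\gamma^p=O(\pi(x))$.

If $\gamma$ is unmatched, (d) gives a point $x$ within $\delta_\gamma/2$ of $\gamma$ with $v(x)\ge c_pn_\gamma(\varepsilon\delta_\gamma)^p$. This point is not in $S$, so $v(x)\le\lambda$. Hence $n_\gamma\delta_\gamma^p=O(\lambda)$.

There are $|\Gamma|-m$ unmatched centers. Summing and using (2) proves the second inequality. $\square$

*Proof of Theorem 3.1.* If $k\ge|X|$, the prefix has cost $0$. Otherwise, apply Lemma 3.2 with $S$ the first $k$ points, $\lambda$ the value of the next point, and $\Gamma$ an optimal set of $k$ centers. Since $|\Gamma|=|S|$, the first inequality bounds the term $\lambda(|\Gamma|-m)$ in the second. So $C_p(X,S)=O(C_p(X,\Gamma))$.

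For facility location, take $\lambda=f$ and let $\Gamma$ be optimal. The lemma gives
$$f|S|\le f|\Gamma|+C_1(X,\Gamma)\qquad\text{and}\qquad C_1(X,S)=O\big(C_1(X,\Gamma)+f|\Gamma|\big).$$

Points whose labels do not change keep their values and their relative order. So the number of edits is at most the number of updates plus the number of label changes, which is $O(n)$ by Theorem 2.1. The same count bounds the changes to the sets $\{x:v(x)\ge f\}$. Sorting adds $\widetilde O(n^*)$ time per update. $\square$

The labels do not depend on $p$, so one run of the algorithm supports the lists for $k$-median and $k$-means together.

Finally, we show that the bound on edits fails when an update can carry arbitrary weight. Here the connection cost of a point is multiplied by its weight.

**Proposition 3.3.** *For all $\alpha\ge2$ and $m\ge2$ there is a weighted instance with $3m+1$ points, with weights and distances in $[1,\alpha^{O(m)}]$, that has the following property. If every prefix of the list must be an $\alpha$-approximation for $k$-median, then each insertion or deletion of one particular point requires at least $m-1$ edits.*

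*Proof.* Let $Q=10\alpha$. For $i=1,\dots,m$, place a point $\ell_i$ of weight $Q^i$ at position $Q^{2i}$ on a line. Add a pair $u_i,v_i$ of unit weight at distance $Q^{3i+1}$ from each other. The line and the $m$ pairs are at mutual distance $Q^{4m+4}$. The point $x$ to be updated lies at position $0$ on the line and has weight $Q^{4m+4}$.

Fix $i<m$. Any solution of cost below $Q^{3i+3}/2$ contains a *base*, consisting of one point from every pair, the second point of each pair $j>i$, and each $\ell_j$ with $j>i$. Let $k=m+2(m-i)$ be the size of a base.

Suppose $x$ is absent. A base together with $\ell_i$ costs at most $4Q^{3i+1}$. So the prefix of length $k+1$ costs less than $Q^{3i+2}/2$, and it consists of a base and one of $\ell_1,\dots,\ell_i$. Adding also the second point of pair $i$ to the base and $\ell_i$ gives cost at most $4Q^{3i-1}$. So the prefix of length $k+2$ costs less than $Q^{3i}/2$, and it consists of a base, $\ell_i$, and the second point of pair $i$. Hence $\ell_i$ precedes one of $u_i,v_i$.

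Suppose $x$ is present. A base together with $x$ and the second point of pair $i$ costs at most $4Q^{3i}$. So the prefix of length $k+2$ costs less than $Q^{3i+1}/2$, and it has exactly this form. Hence $\ell_i$ comes after both $u_i$ and $v_i$.

The update therefore changes the relative order within each of the $m-1$ disjoint triples $\{\ell_i,u_i,v_i\}$, and each triple needs its own edit. $\square$
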